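# A sharp threshold for macroscopic avalanches in multiple-choice decision making on random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lee–Lucas model of heterogeneous agents choosing among $n$ options, which is the zero-temperature ferromagnetic random-field Potts model, on an Erdős–Rényi graph of large fixed mean degree. Utilities are independent, with finite means and bounded, continuous, positive densities. We take the lowest-energy equilibrium near a stable mean field fixed point, redraw the utilities of one agent, and count the agents whose choices change. Mean field stability is decided by the largest eigenvalue of a response matrix $\alpha$. We prove that the avalanche is governed instead by the largest eigenvalue $\rho$ of the matrix with entries $|\alpha_{ij}|$. If $\rho<1$, the avalanche is finite and each choice is determined locally. If $\rho>1$, then with probability bounded away from zero, one agent changes the choices of a positive fraction of the population. The two eigenvalues agree for $n=2$ and differ for every $n\ge3$. Three options therefore produce a phase that mean field theory does not see. For three options with Gaussian fields, it begins at coupling $\sqrt\pi$ in the large-degree limit, strictly before the ordering transition.

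## I. INTRODUCTION

Spin models in random fields have long served as toy models of collective decisions [1, 2]. The spins are agents, the fields are private tastes, and the ferromagnetic coupling is the wish to conform. Their characteristic event is the avalanche, in which a change by one agent is passed on to many others. With two options the picture is simple. All correlations are nonnegative, so the spin glass susceptibility is bounded by the ferromagnetic one [3], and replica symmetry is not broken [4].

Lee and Lucas [5] developed the theory for $n$ options. On the complete graph they found that avalanches are controlled by a matrix $\alpha$, and remain finite while its largest eigenvalue is below 1. For graphs of finite degree they derived a Thouless–Anderson–Palmer (TAP) recursion. They noted that it need not have a physical solution, and suggested that this may signal an unstable fixed point. They expected percolating clusters and glassy behavior once $n$ is comparable to the mean degree.

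In this paper we prove that three options are enough, at arbitrarily large mean degree. We consider the response of the lowest-energy equilibrium to a change in one agent's utilities. This response passes from finite to macroscopic exactly where the TAP recursion of [5] loses its solution. For every $n\ge3$, this happens while the mean field fixed point is still stable. The theorem covers all stable fixed points, symmetric or not, for every utility distribution described in Section II. It leaves out only the threshold itself.

Macroscopic excitations of bounded energy are a standard signature of a spin glass [6]. Chatterjee [7] proved that the ground state of the Edwards–Anderson model is sensitive to small perturbations, but there the couplings have random signs. For ferromagnets, Lupo, Parisi and Ricci-Tersenghi [8] found numerical evidence of a glassy region in the random-field XY model on sparse graphs, which they could not detect beyond degree about 8.

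Our threshold is a zero-temperature de Almeida–Thouless condition [9]. The subcritical proof combines correlation decay, as in [10], with a core argument in the style of Alon and Kahale [11]. The supercritical proof adapts the counting of trifurcations of Burton and Keane [12].

The paper is organized as follows. Section II defines the model, Section III states the criterion, and Section IV gives examples. Section V collects facts about trees. Sections VI and VII prove the two halves of the theorem. Two routine estimates are placed in appendices.

## II. THE MODEL

We place $N$ agents on the random graph $G$ in which each edge is present independently with probability $k/N$. Agent $v$ makes a choice $x_v\in\{1,\dots,n\}$ and assigns option $i$ the utility

$$U_{v,i}+\frac1k\,\#\{u\sim v: x_u=i\}.$$

This is the model of [5] with $\vec f=\vec q$, except that we divide by the mean degree rather than by the degree of $v$. Its equilibria are the local minima, under single changes, of the Potts Hamiltonian

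$$H(x)=-\sum_v U_{v,x_v}-\frac1k\sum_{\{u,v\}\in G}\mathbf 1[x_u=x_v]. \tag{1}$$

The $U_{v,i}$ are independent, and $U_{v,i}$ has distribution function $F_i$. **We assume throughout that each $F_i$ has a finite mean and a bounded, continuous, strictly positive density.**

We always take $N\to\infty$ at fixed $n$ and $k$. "With high probability" (w.h.p.) refers to this limit. Constants $C$ do not depend on $k$ or $N$.

### A. Mean Field Fixed Points

For $q\in\mathbb R^n$, let $P_i(q)$ be the probability that $U_i+q_i$ is maximal. For $i\ne j$, define

$$w_{ij}(q)=-\frac{\partial P_i}{\partial q_j}=\int du\,F_i'(u-q_i)F_j'(u-q_j)\prod_{l\ne i,j}F_l(u-q_l).$$

These functions are positive, bounded, continuous, and symmetric in $i,j$. The mean field energy is

$$E(q)=\tfrac12|q|^2-\mathbb E\max_i(U_i+q_i).$$

Its critical points are the fixed points $q^*=P(q^*)$. At a fixed point we write $w_{ij}=w_{ij}(q^*)$ and

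$$\alpha_{ij}=-w_{ij}\quad(i\ne j),\qquad \alpha_{ii}=\sum_{j\ne i}w_{ij}.$$

Let $\lambda$ be the largest eigenvalue of $\alpha$. The Hessian of $E$ is $1-\alpha$, and we call $q^*$ *stable* if $\lambda<1$.

### B. Avalanches

Fix a stable $q^*$. Let $Q$ be a closed neighborhood of $q^*$ in the simplex on which $E$ is minimized only at $q^*$. Let $\Omega$ be the set of configurations whose vector of market shares lies in $Q$. If $q^*$ is the unique global minimum of $E$, we may take $Q$ to be the whole simplex, and then there is no constraint.

From now on $x$ denotes the almost surely unique minimizer of $H$ on $\Omega$. Redraw the vector $U_1$ independently, and let $x'$ be the new minimizer. The *avalanche* is

$$D=\{v:x_v\ne x'_v\}.$$

Thus we compare optimal equilibria, rather than following a particular update rule.

Let $\tau_v$ be the option maximizing $U_{v,i}+q_i^*$. The following is proved in Appendix A.

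**Lemma 1.** There are numbers $\delta_k\to0$ such that, for each large $k$, w.h.p. every configuration in $\Omega$ with energy at most $H(x)+\sqrt N$ differs from $\tau$ at no more than $\delta_kN$ agents.

This makes the constraint inactive. Suppose we fix the choices of boundedly many agents, change their utilities, or delete their edges. The minimum energy then moves by an amount that is tight in $N$, so Lemma 1 applies to the new minimizer. Any configuration patched together from two such minimizers, and altered at boundedly many agents, still lies in $\Omega$. We use this below without comment.

In particular, w.h.p. $x$ is an equilibrium, and $D$ is either empty or a connected set containing agent 1. Indeed, exchanging $x$ and $x'$ on a component of $D$ that avoids agent 1 would preserve the sum of their energies, contradicting uniqueness.

## III. A CRITERION FOR MACROSCOPIC AVALANCHES

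Suppose an agent switches from option 1 to option 2. Some neighbors copy this switch. Others, who were held in option 1, now move to a third option $l$. Still others leave $l$ for option 2. On the complete graph the last two effects partly cancel in the share of $l$. On a sparse graph they occur at agents with different neighbors, and each starts its own cascade.

This suggests a branching process whose types are unordered pairs $p=\{i,j\}$. An individual of type $p$ has an independent Poisson number of children of each type $p'$, with mean

$$|p\cap p'|\,w_{p'}. \tag{2}$$

Draw $i$ and $j$ independently from $q^*$. Let $Z=0$ if $i=j$. Otherwise let $Z$ be the total size of the process started from $\{i,j\}$.

Let $|\alpha|$ be the matrix with entries $|\alpha_{ij}|$, and let $\rho$ be its largest eigenvalue. If $B$ is the incidence matrix between options and pairs, and $W=\mathrm{diag}(w_p)$, then (2) is $B^{\mathsf T}BW$ and $|\alpha|=BWB^{\mathsf T}$. Hence $\rho$ is also the spectral radius of (2).

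**Theorem 2.** Let $q^*$ be a stable fixed point with $\rho\neq1$. The following hold for all sufficiently large $k$.

**(a)** Suppose $\rho<1$. Then for every $m\ge1$,

$$\limsup_{N\to\infty}\mathbb P(|D|>m)\le C/m .$$

There is $\theta<1$ such that $x_1$ can be computed from the graph and utilities within distance $R$ of agent 1, with limiting error probability at most $C\theta^R$. Moreover, for every $m\ge0$,

$$\lim_{k\to\infty}\limsup_{N\to\infty}\big|\mathbb P(|D|=m)-\mathbb P(Z=m)\big|=0 .$$

**(b)** Suppose $\rho>1$. Then there is $c_k>0$ such that

$$\liminf_{N\to\infty}\mathbb P(|D|\ge c_kN)\ge c_k .$$

The TAP recursion in Section VII of [5] can be written as

$$\xi_p=w_p\Big(1+\sum_{p'}|p\cap p'|\,\xi_{p'}\Big).$$

It has a finite nonnegative solution exactly when $\rho<1$, and then $\xi_p/w_p$ is the mean size of the process started from $p$. The next statement shows that its failure is distinct from mean field instability.

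**Proposition 3.** We have $\rho=\lambda$ if $n=2$, and $\rho>\lambda$ if $n\ge3$.

*Proof.* For $n=2$ both numbers equal $2w_{12}$. In general, a unit top eigenvector $v$ of $\alpha$ satisfies

$$\lambda=\sum_{i<j}w_{ij}(v_i-v_j)^2\le\sum_{i<j}w_{ij}(|v_i|+|v_j|)^2\le\rho .$$

Equality in the second step forces $(|v_i|)$ to be the Perron vector of $|\alpha|$, so no $v_i$ vanishes. Equality in the first step then requires $v_iv_j<0$ for all $i\ne j$. This is impossible for $n\ge3$. ∎

Consider a branch of stable fixed points along which the $w_{ij}$ vary continuously and stay positive, up to and including a point where $\lambda=1$. For $n\ge3$, an interval of that branch before the instability falls under Theorem 2(b). For $n=2$, every stable fixed point falls under Theorem 2(a).

In case (b), the configuration $x'$ is a macroscopic excitation of bounded energy, since

$$0\le H(x')-H(x)\le2\max_i|U_{1,i}-U'_{1,i}|.$$

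Locality also fails in a strong form.

**Corollary 4.** In case (b), consider any prediction of $x_1$ that uses $G$ and the utilities of $o(N)$ agents, selected on the basis of $G$. The limit inferior of its error probability is at least $c_k^2/2$.

*Proof.* Redraw the utilities of a uniformly random agent. By exchangeability, $x_1$ changes with probability $\mathbb E|D|/N\ge c_k^2-o(1)$. The prediction changes with probability $o(1)$. The error probability is the same before and after the redraw, so twice this probability is at least $c_k^2-o(1)$. ∎

## IV. SIMPLE EXAMPLES

Take all $F_i$ equal and $q_i^*=1/n$. All $w_{ij}$ then have a common value $w$, and

$$\lambda=nw,\qquad \rho=2(n-1)w .$$

Macroscopic avalanches occur, for large $k$, when

$$\frac{n}{2(n-1)}<\lambda<1 .$$

Below this window each switch triggers a Poisson$(\rho)$ number of further switches. Hence for $m\geq1$,

$$\mathbb P(Z=m)=\Big(1-\frac1n\Big)\frac{e^{-\rho m}(\rho m)^{m-1}}{m!}.$$

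This approaches an $m^{-3/2}$ law at the lower edge of the window.

### A. Logistic Utilities

For $F(u)=(1+e^{-\beta u})^{-1}$, the main example of [5], we have $w=\beta/(n(n+1))$. The window is

$$\frac{n(n+1)}{2(n-1)}<\beta<n+1 .$$

For three options this is $3<\beta<4$.

### B. The Multinomial Logit Model

For $F(u)=\exp(-e^{-\beta u})$, the model of [2], we have $w=\beta/n^2$. Up to a constant, $\beta E=\frac\beta2|q|^2-\log\sum_ie^{\beta q_i}$. Ellis and Wang [13] proved that for $n\ge3$ this function has its unique global minimum at the symmetric point when $\beta<\frac{2(n-1)}{n-2}\log(n-1)$. Thus the *unconstrained* ground state has macroscopic avalanches, for large $k$, when

$$\frac{n^2}{2(n-1)}<\beta<\frac{2(n-1)}{n-2}\log(n-1).$$

This interval is nonempty for $3\le n\le7$. For $n=3$ it is $9/4<\beta<4\log2$.

### C. Gaussian Fields

Let $n=3$ and $U_i=g_i/J$, with $g_i$ standard Gaussian. Then $JH$ is the usual random-field Potts Hamiltonian, with unit fields and coupling $J/k$. Gaussian integration by parts gives

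$$\alpha_{11}=\frac J3\,\mathbb E\max_ig_i=\frac{J}{2\sqrt\pi},\qquad\text{so}\qquad\rho=\frac{J}{\sqrt\pi}.$$

The window is $\sqrt\pi<J<\frac43\sqrt\pi$.

We check that it opens before the ordering transition. Let $I$ be the best option at an arbitrary $q$. For $v\ne0$, integration by parts gives

$$\sum_{i,j}v_iv_j\frac{\partial P_i}{\partial q_j}=J\,\mathbb E[(v\cdot g)\,v_I]\le J\,(\max_i v_i-\min_i v_i)\frac{|v|}{\sqrt{2\pi}}\le\frac{J|v|^2}{\sqrt\pi}.$$

Equality in the last step requires $v\propto e_i-e_j$, where $e_i$ denotes a coordinate vector. In that case the first inequality is strict, because the third option is chosen with positive probability.

So the Hessian of $E$ is positive definite on the simplex for $J\le\sqrt\pi$. By compactness this persists for $J$ slightly larger. For the unconstrained ground state, the large-degree threshold between finite and macroscopic avalanches is therefore exactly $J=\sqrt\pi$.

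## V. DECISION MAKING ON A TREE

The neighborhood of an agent converges in law to a Galton–Watson tree with Poisson$(k)$ offspring. On a finite rooted tree, define vectors in $\mathbb R^n$ recursively by

$$y_u=U_u+S_u,\qquad S_u=\sum_{c\text{ child of }u}h_c,\qquad h_c(j)=\Big(\frac1k+y_c(j)-\max_iy_c(i)\Big)_+ . \tag{3}$$

A leaf is either frozen in some option $i$, in which case $h=e_i/k$, or is given a prescribed vector $S$.

By dynamic programming, the optimal root maximizes $y$. An agent whose parent chooses $b$ maximizes $y_u+e_b/k$. The energy of any configuration above the minimum is the sum of the nonnegative losses in these maximizations.

We say that $u$ *follows $b$ from $a$ with margin $t$* if $a$ maximizes $y_u$ and $t=k\,(y_u(a)-y_u(b))\in(0,1)$. Such an agent chooses $b$ if its parent does. When $U_u$ is independent of $S_u$, we have

$$k\,\mathbb E[h_u(j)\mid S_u]=\int_0^1P_j(S_u+te_j/k)\,dt, \tag{4}$$

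$$\mathbb P(u\text{ follows }b\text{ from }a\text{ with margin in }I\mid S_u)=\frac1k\int_Iw_{ab}(S_u+te_b/k)\,dt. \tag{5}$$

The event in (5) says that $a$ is best at one end of the interval of shifts and not at the other, which gives the formula. Since the densities are bounded, we also have

$$\mathbb P(\text{three entries of }y_u\text{ lie within }2/k\text{ of the maximum}\mid S_u)\le C/k^2 . \tag{6}$$

We use the Mecke formula in the following form. The expectation of a sum over the children of a vertex equals $k$ times the expectation with one independent child added to an unconditioned family.

We also need the fact that small sets in $G$ are sparse. It is proved in Appendix B.

**Lemma 5.** (i) Given $k$ and $\eta>0$, there is $\epsilon>0$ such that w.h.p. every set of $m\le\epsilon N$ vertices spans at most $(1+\eta)m$ edges.

(ii) Given $\kappa>0$, there is $\delta>0$ such that, for all large $k$, w.h.p. every set of $m\le\delta N$ vertices spans at most $\kappa km/4$ edges.

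## VI. FINITE AVALANCHES

We now prove Theorem 2(a). Let $s$ be the positive Perron vector of $|\alpha|$. Choose $\eta>0$ so small that replacing each $w_{ij}$ by $\bar w_{ij}=w_{ij}+\eta$ in $|\alpha|$ gives a matrix $\bar\alpha$ whose spectral radius is still below 1.

Consider the box

$$\mathcal B=\{q\in\mathbb R^n:|q_j-q_j^*|\le\epsilon s_j\text{ for all }j\}.$$

On $\mathcal B$, the function $P_j$ is largest at the corner where $q_j$ is high and the other coordinates are low. It is smallest at the opposite corner. Call these values $P_j^\pm$. Taylor expansion gives $P_j^\pm=q_j^*\pm\epsilon\rho s_j+o(\epsilon)$. So for each small $\epsilon$ there is $\kappa>0$ with

$$q_j^*-\epsilon s_j+4\kappa\le P_j^-\le P_j^+\le q_j^*+\epsilon s_j-4\kappa . \tag{7}$$

We also take $\epsilon$ small enough that $w_{ij}(q)\le w_{ij}+\eta/2$ on a neighborhood of $\mathcal B$.

### A. Confining the Boundary Conditions

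Lemma 1 leaves a small exceptional set of agents that could depend on the whole graph. We first replace it by a locally defined set.

Let $A_u$ be the set of options that maximize $U_u+q$ for some $q\in\mathcal B$. Then $\tau_u\in A_u$, and

$$\mathbb P(j\in A_u)=P_j^+,\qquad \mathbb P(A_u=\{j\})=P_j^-.$$

Call $u$ a *violator* if $x_u\notin A_u$. Call a directed edge $u\to v$ *regular* if, for every $j$, the neighbors $c\ne v$ of $u$ include at most $k(P_j^++\kappa)$ with $j\in A_c$ and at least $k(P_j^--\kappa)$ with $A_c=\{j\}$.

Suppose $u\to v$ is regular and at most $2\kappa k$ of these neighbors are violators. For $k\ge1/\kappa$, (7) shows that the shares seen by $u$ lie in $\mathcal B$. Since $x$ is an equilibrium, $u$ is then not a violator.

We flag edges in rounds. At round 0 no edge is flagged. At round $l+1$, the edge $u\to v$ is flagged if it is not regular, or if at least $\kappa k$ edges $c\to u$ with $c\ne v$ are flagged at round $l$. The flagged set increases with $l$.

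On the limiting tree, let $\beta_l$ be the probability that a given edge is flagged at round $l$. If $\beta_l\le\kappa/2$, then

$$\beta_{l+1}\le\mathbb P(\text{not regular})+\mathbb P\big(\mathrm{Poisson}(\kappa k/2)\ge\kappa k\big)\le\kappa/2$$

for large $k$. So $\beta_l\le\kappa/2$ for all $l$, and $\beta_{l+1}-\beta_l\to0$.

Let $X_l$ be the set of violators with an outgoing edge that is unflagged at round $l$. Let $Y_l$ be the set of agents with an outgoing edge first flagged at round $l+1$.

An agent in $X_l\setminus Y_l$ has an outgoing edge that is still unflagged at round $l+1$. It therefore has more than $2\kappa k$ violating neighbors, not counting the other end of that edge. Fewer than $\kappa k$ of them send it a flagged edge at round $l$. Hence it has more than $\kappa k$ neighbors in $X_l$.

By Lemma 1, $|X_l|\le\delta_kN$. Lemma 5(ii) then gives

$$\kappa k\,(|X_l|-|Y_l|)\le\kappa k\,|X_l|/2 ,$$

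so $|X_l|\le2|Y_l|$ w.h.p. Consequently

$$\limsup_{N\to\infty}\ \mathbb E|X_l|/N\le2k(\beta_{l+1}-\beta_l)\xrightarrow{\ l\to\infty\ }0 . \tag{8}$$

Fix $R$. For $u$ at distance $R$ from agent 1, let $\hat A_u=A_u$ if the edge from $u$ to its parent is unflagged at round $l$. Otherwise let $\hat A_u=\{1,\dots,n\}$.

Balls of radius $R$ have bounded second moments of size. By exchangeability and Cauchy–Schwarz, (8) shows that the ball around agent 1 avoids $X_l$ with probability tending to 1, as $N\to\infty$ and then $l\to\infty$. The same argument applies to $x'$. In this limit, both $x_u$ and $x'_u$ lie in $\hat A_u$ for every $u$ at distance $R$.

On the tree, the sets $\hat A_u$ are i.i.d. and independent of everything above depth $R$.

### B. Contraction

Freeze the leaves at arbitrary options in $\hat A_u$. We bound the resulting messages above and below. At the leaves, set

$$\bar h_u(j)=\tfrac1k\mathbf 1[j\in\hat A_u],\qquad \underline h_u(j)=\tfrac1k\mathbf 1[\hat A_u=\{j\}].$$

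Let $\bar S$ and $\underline S$ be the corresponding sums over children. In (3), $h(j)$ increases with $S(j)$ and decreases with the other coordinates. We therefore define $\bar h(j)$ using $\bar S(j)$ and $\underline S(i)$ for $i\ne j$. We define $\underline h(j)$ with the roles reversed.

The means of $\bar S$ and $\underline S$ lie in $\mathcal B$ at every level. For the parents of leaves this follows from (7) and $\beta_l\le\kappa/2$. If it holds at one level, the coordinates have variance $O(1/k)$. Then (4), and the fact that $P$ is Lipschitz, put the next means within $O(k^{-1/2})$ of $[P_j^-,P_j^+]$. Now (7) completes the induction.

Let $\Delta_j=\mathbb E[\bar S(j)-\underline S(j)]$ at one level, and let $\Delta_j'$ be its value at the next. Interpolating linearly between the two arguments in (4) gives

$$\Delta_j'\le\sum_{i\ne j}\mathbb E\Big[w_{ij}^{\max}\,\big(\bar S(i)-\underline S(i)+\bar S(j)-\underline S(j)\big)\Big].$$

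Here $w_{ij}^{\max}$ is the supremum of $w_{ij}(\cdot)$ within $1/k$ of the box spanned by $\underline S$ and $\bar S$.

Write each difference as a sum over children and apply the Mecke formula. The added child moves the box by at most $1/k$ in each coordinate. The box formed by the other children is independent of it, and is close to $\mathcal B$ with probability $1-O(1/k)$. Since $w_{ij}(\cdot)$ is bounded, for large $k$ we get

$$\Delta_j'\le\sum_{i\ne j}\bar w_{ij}(\Delta_i+\Delta_j)=(\bar\alpha\Delta)_j .$$

Thus there is $\theta<1$ such that, at height $d$ above the leaves,

$$\mathbb E|\bar S-\underline S|\le C\theta^d, \tag{9}$$

uniformly in $l$.

Each $U_u$ has a bounded density and is independent of these bounds. So, except with probability $C\theta^d$, the bounds determine the choice of $u$ for every choice of its parent.

In particular, we can compute $x_1$ with limiting error at most $C\theta^R$ by freezing the leaves at $\tau$. This proves the locality statement.

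### C. The Size of the Avalanche

Let $\tilde D$ be the avalanche on the tree of depth $R$ with leaves frozen at $\tau$. Fix $r$. By (9) and a union bound, $D$ and $\tilde D$ agree within distance $r$ of the root with probability tending to 1, as $N\to\infty$ and then $R\to\infty$.

Suppose a parent switches between the two options of a pair $p$. Its child can switch only if the child follows an option in $p$. Outside the event in (6), a child that follows $b\in p$ from $a$ switches between $a$ and $b$. There are $|p\cap p'|$ ways for this to produce the pair $p'$.

Apply the Mecke formula along a path of length $r$ from the root, and integrate out its vertices from the top down. At each vertex, the next vertex on the path shifts $S$ by at most $1/k$ per coordinate, and the remaining children are unconditioned. By (5) and (6), a step from type $p$ to type $p'$ contributes at most

$$|p\cap p'|\,\bar w_{p'}+C/k .$$

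For large $k$ this matrix has spectral radius below some $\theta<1$, after increasing $\theta$ if needed. So the expected number of vertices of $\tilde D$ at depth $r$ is at most $C\theta^r$.

Since $D$ is connected,

$$\limsup_{N\to\infty}\mathbb P(|D|>m)\le C\theta^r+C/m$$

for every $r$. Letting $r\to\infty$ gives the tail bound.

Finally, $\epsilon$ can be taken arbitrarily small when $k$ is large, and $\tilde D$ does not depend on $\epsilon$. Hence $S_u\to q^*$ in probability as $k\to\infty$, uniformly in $R$. The old and new choices of the root become independent samples from $q^*$, independent of its descendants.

By Poisson thinning and (5), the switching children of each type have the limiting means (2). Conditioning a child to be a follower reweights the law of its descendants by a factor that tends to 1 in $L^1$, again by (5). By induction, the first $r$ generations converge to those of the branching process. The uniform bound $C\theta^r$ extends this to the total size. This proves Theorem 2(a). ∎

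## VII. MACROSCOPIC AVALANCHES

Let $\rho>1$. Since $|D|\le N$, it suffices to prove that $\liminf_N\mathbb E|D|/N>0$ for large $k$. Suppose instead that

$$\mathbb E|D|/N\to0 \tag{10}$$

along a subsequence. All limits in $N$ below are taken along it.

We will show that (10) forces the cheapest excitations to form a forest, and also forces them to branch more often than a finite forest can.

### A. The Forest of Excitations

Fix $\gamma>0$ with $(1-4\gamma)\rho>1$. For each agent $v$, let $x^{(v)}$ be the lowest-energy configuration in $\Omega$ that differs from $x$ at $v$.

Define a subgraph $\Gamma$ of $G$. Its vertices are the agents with $H(x^{(v)})-H(x)<2\gamma/k$. Two neighbors $u,v$ in this set are joined when $x^{(u)}=x^{(v)}$.

The quantity $H(x^{(v)})-H(x)$ is the gap between the two largest entries of $U_v$ plus a vector independent of $U_v$. The densities are bounded, so the number $|\Gamma|$ of vertices satisfies

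$$\mathbb E|\Gamma|\le CN/k . \tag{11}$$

Call $v$ an *$r$-fork* if three paths of length $r$ in $\Gamma$ start at $v$ and are otherwise disjoint.

**Lemma 6.** Under (10), for each fixed $r$,

$$\limsup_{N\to\infty}\mathbb P(\text{agent 1 is an }r\text{-fork})\le\frac{C}{kr},$$

where $C$ does not depend on $r$.

*Proof.* Let $j=x_1^{(1)}$. Suppose the redrawn utility of $j$ exceeds all the other redrawn utilities by more than $\deg(1)/k$. Then $x'=x^{(1)}$. This event has conditional probability bounded below in terms of $\deg(1)$. So (10) implies that $x^{(1)}$ and $x$ differ at $o(N)$ agents in probability.

The component of $v$ in $\Gamma$ lies inside the set where $x^{(v)}$ and $x$ differ. Hence, for every $\epsilon>0$, components with more than $\epsilon N$ vertices contain $o(N)$ vertices in total. They also contain $o(N)$ edges, because degrees are uniformly integrable.

Fix $\eta>0$ and take $\epsilon$ from Lemma 5(i). A component with $m\le\epsilon N$ vertices becomes a tree after deleting at most $\eta m+1$ edges. This number is at most $2\eta m$ when $m\ge1/\eta$. Only $o(N)$ of the smaller components contain a cycle. Since $\eta$ is arbitrary, $\Gamma$ becomes a forest after deleting $o(N)$ edges. This destroys $o(N)$ forks, since the sizes of $r$-balls are uniformly integrable.

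Root each tree of the forest. Call a vertex *heavy* if it and its descendants number at least $r$. Every fork has at least two heavy children. The number of vertices with two heavy children is at most the number of heavy vertices with no heavy child. The latter have disjoint sets of descendants, so there are at most $|\Gamma|/r$ of them. Now use (11). ∎

### B. The Outside World Acts by Independent Fields

Reveal all edges touching the agents within distance $r-1$ of agent 1. W.h.p. they form a tree $\mathcal T$ of depth $r$, whose law converges to the Galton–Watson law. Condition on $\mathcal T$, and let $u_1,\dots,u_M$ be its vertices at depth $r$, which we call leaves.

Let $G^\circ$ be $G$ with the revealed edges deleted. It has the law of $G$ conditioned on a fixed finite set of agents being isolated. That event has probability bounded away from zero as $N\to\infty$. So Lemma 1 and (10) also hold for $G^\circ$, the latter with any non-isolated agent in place of agent 1.

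Let $\Phi(j_1,\dots,j_M)$ be the maximum of $-H$ on $G^\circ$ with $x_{u_a}=j_a$ for all $a$, omitting the utilities of all agents in $\mathcal T$. Thus $\Phi$ is independent of those utilities.

**Lemma 7.** Under (10), there are vectors $\phi_{u_a}$, depending only on $\Phi$, such that

$$\Phi(j_1,\dots,j_M)=\text{const}+\sum_a\phi_{u_a}(j_a)+o(1)$$

in probability.

For $\eta>0$, call a leaf *good* if $\phi_u$ is within $\eta$ of $q^*$ in each coordinate, after adding a constant to all coordinates. Each leaf fails to be good with probability at most $\delta_k/c(\eta)+o(1)$, where $c(\eta)>0$.

*Proof.* The oscillation of $\Phi$ is w.h.p. at most $\sum_a\deg(u_a)/k$. So $\Phi$ is tight modulo constants.

For vectors $t_1,\dots,t_M\in\mathbb R^n$, define

$$\Psi(t)=\max_{j}\Big[\Phi(j)+\sum_at_a(j_a)\Big].$$

Draw the $t_a$ independently with the law of $U$. Let $\mathcal R(\Phi)$ be the sum over $a\ne b$ of the probability that redrawing $t_b$ changes the optimal $j_a$. Ties have probability zero, so $\mathcal R$ is continuous. By (10) and exchangeability, $\mathbb E\,\mathcal R(\Phi)\to0$.

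Suppose $\mathcal R(\Phi)=0$. The gradient of $\Psi$ in $t_a$ is the indicator vector of the optimal $j_a$. Since the densities are positive, this gradient is almost everywhere independent of $t_b$ for each $b\ne a$. Hence the Lipschitz function $\Psi$ is a sum of functions of the individual $t_a$. Taking $t_a=Ke_{j_a}$ with $K$ large shows that $\Phi$ is additive too.

By continuity and tightness, the distance from $\Phi$ to the subspace of additive functions tends to zero in probability. We let the $\phi_{u_a}$ represent the orthogonal projection of $\Phi$ on that subspace.

It follows that w.h.p. the optimal choice of a leaf $u$ in $G^\circ$ maximizes $U_u+\phi_u$. By Lemma 1 and exchangeability, this choice differs from $\tau_u$ with probability at most $\delta_k+o(1)$.

If $u$ is not good, there are $i,j$ with $\phi_u(j)-q_j^*\ge\phi_u(i)-q_i^*+\eta$. The two choices then differ whenever $\tau_u=i$ and option $j$ is within $\eta$ of the best entry of $U_u+q^*$. Since $U_u$ is independent of $\phi_u$, this has conditional probability

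$$\int_0^\eta w_{ij}(q^*+te_j)\,dt .$$

Let $c(\eta)$ be the minimum of this integral over $i\neq j$. ∎

Consequently, the lowest energy compatible with given choices on $\mathcal T$ equals, up to a constant and an error $o(1)$, the energy of the tree model (3) with $S_u=\phi_u$ at the leaves.

### C. Too Many Forks

Call $u$ a *firm follower* of $b$ from $a$ if its margin lies in $(2\gamma,1-2\gamma)$ and all other entries of $y_u$ are more than $2/k$ below the best. Such an agent chooses $b$ when its parent chooses $b$, and chooses $a$ otherwise. Any deviation from this rule costs more than $2\gamma/k$.

Every firm follower is said to have *reach* at least 1. A firm follower of $b$ from $a$ has reach at least $l+1$ if one of its children is a firm follower of $a$ or $b$ with reach at least $l$.

Let $\mathcal A$ be the event that the following all hold:

- option 1 maximizes $y$ at the root, and option 2 is within $\gamma/k$ of it;
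- every other option is more than $2/k$ below option 1;
- at least three children of the root are firm followers of option 1 with reach at least $r$.

On $\mathcal A$, take the root together with three chains of $r$ firm followers. The root choices 1 and 2 induce two patterns on this set, and these patterns differ at every vertex.

In the tree model, both patterns can be realized within $\gamma/k$ of the minimum energy. Every other pattern costs more than $2\gamma/k$. Now suppose the error in Lemma 7 is below $\gamma/(10k)$, which holds w.h.p. Then $x$ shows one of the two patterns. For every vertex $u$ of the set, $x^{(u)}$ is the best configuration showing the other pattern, and its excess energy is below $2\gamma/k$. All three chains therefore lie in $\Gamma$. Hence

$$\mathbb P(\text{agent 1 is an }r\text{-fork})\ge\mathbb P(\mathcal A)-o(1). \tag{12}$$

**Lemma 8.** There is $c>0$, independent of $r$, with the following property. For each $r$ and all sufficiently large $k$, (10) implies $\liminf_N\mathbb P(\mathcal A)\ge c/k$.

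*Proof.* Since $(1-4\gamma)\rho>1$, a small positive multiple $z$ of the Perron vector of $|\alpha|$ satisfies

$$(1-4\gamma)\sum_{a\ne b}w_{ab}\big(1-e^{-z_a-z_b}\big)\ge z_b\qquad\text{for all }b. \tag{13}$$

Call a vertex at depth less than $r$ *good* if it has at most $(1+\eta)k$ children, of which at least $(1-2\eta)k$ are good.

Fix $r$ and $\eta$. By Lemma 7, the limiting expected number of leaves that are not good is $o(k^r)$ as $k\to\infty$. A vertex that is not good either has an atypical number of children or has at least $\eta k$ children that are not good. By induction, the expected number of such vertices at depth $d$ is $o(k^d)$. In particular, the root is good with probability at least $3/4$ for large $k$.

Condition on $\mathcal T$ and on the $\phi_u$. The utilities in $\mathcal T$ remain independent with their original laws. In the rest of this proof, $o(1)$ denotes errors that vanish as $k\to\infty$ and then $\eta\to0$, with $r$ fixed. We claim that every good vertex $u$ at depth $r-l+1$ has two properties:

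1. $S_u\to q^*$ in probability, up to an additive constant.
2. For $1\le l\le r$ and each $b$, the vertex $u$ is a firm follower of $b$ with reach at least $l$ with probability at least $(z_b-o(1))/k$.

For leaves, the first property is the definition. The second follows from (5), (6) and (13).

For the inductive step, $S_u$ is a sum of independent terms with coordinates in $[0,1/k]$. By (4), each good child contributes mean $(q^*+o(1))/k$. The other children number at most $3\eta k$. This proves the first property.

For the second, suppose it holds for the children with reach $l$. The children are independent. So with probability at least $1-e^{-z_a-z_b}-o(1)$, one of them is a firm follower of $a$ or $b$ with reach at least $l$.

Now condition on all descendants of $u$. When $S_u$ is near $q^*$, (5) and (6) show that $u$ is a firm follower of $b$ from $a$ with probability $((1-4\gamma)w_{ab}+o(1))/k$. Summing over $a$ and using (13) proves the second property.

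At a good root, the same calculation gives

$$k\,\mathbb P(\mathcal A\mid\mathcal T,\phi)\ge\gamma\,w_{12}\,\mathbb P\big(\mathrm{Poisson}(z_1)\ge3\big)-o(1).$$

We take $c$ to be half of the leading term, then choose $\eta$ small and $k$ large. ∎

Choose $r>C/c$, with $C$ from Lemma 6, and then take $k$ large enough for Lemma 8. Lemma 8 and (12) contradict Lemma 6. So (10) fails along every subsequence. This proves Theorem 2(b). ∎

## VIII. CONCLUSION

On a sparse random graph of large degree, the stability of market shares and the stability of individual choices are separate questions. The first is governed by $\alpha$ and the second by $|\alpha|$. They coincide when there are two options. With three or more, there is a range in which the shares stay close to their mean field values, by Lemma 1, while a single agent can rearrange a positive fraction of the optimal choices. The glass-like behavior anticipated in [5] for very many options is already present for three.

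Several questions remain open. Our proof of Theorem 2(b) is by contradiction and gives no explicit value of $c_k$. It is natural to guess that, for large $k$, the probability of a macroscopic avalanche approaches the survival probability of the process (2). We have not treated small degrees, the case $\rho=1$, or positive temperature. It would also be interesting to know whether myopic best-response dynamics, which need not find the lowest-energy equilibrium, detects the same threshold.

## APPENDIX A: THE MEAN FIELD ESTIMATE

We prove Lemma 1. Let $\sigma$ be a configuration with shares $q=q(\sigma)$. Its number of agreeing edges is binomial with mean $kN|q|^2/2+O(k)$. By Bernstein's inequality and a union bound over the $n^N$ configurations, w.h.p. all these numbers are within $CN\sqrt k$ of their means. Hence, uniformly in $\sigma$,

$$\frac{H(\sigma)}N=-\frac1N\sum_vU_{v,\sigma_v}-\frac12|q|^2+O(k^{-1/2}). \tag{A1}$$

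By the law of large numbers and Lipschitz continuity, $N^{-1}\sum_v\max_i(U_{v,i}+q_i)$ converges to its mean uniformly on the simplex. Since $|q|^2=N^{-1}\sum_vq_{\sigma_v}$, (A1) gives

$$H(\sigma)/N\ge E(q(\sigma))-O(k^{-1/2}).$$

Also $q(\tau)\to q^*$, so w.h.p. $\tau\in\Omega$ and

$$H(\tau)/N\le E(q^*)+O(k^{-1/2}).$$

By the choice of $Q$, every $\sigma$ in the lemma therefore has $|q(\sigma)-q^*|\to0$ as $k\to\infty$, uniformly.

Let

$$\ell_v=(U_{v,\tau_v}+q^*_{\tau_v})-(U_{v,\sigma_v}+q^*_{\sigma_v})\ge0 .$$

Rearranging (A1) gives

$$\frac{H(\sigma)-H(\tau)}N=\frac1N\sum_v\ell_v-\frac12|q(\sigma)-q^*|^2+O(k^{-1/2}).$$

Thus the average of $\ell_v$ is at most some $\epsilon_k\to0$.

For fixed $t>0$, w.h.p. at most $CtN$ agents have their two best entries of $U_v+q^*$ within $t$ of each other. Every other agent with $\sigma_v\ne\tau_v$ has $\ell_v\ge t$. So $\sigma$ and $\tau$ differ at no more than $(Ct+\epsilon_k/t)N$ agents. Take $t=\sqrt{\epsilon_k}$. ∎

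## APPENDIX B: SMALL SETS ARE SPARSE

We prove Lemma 5. The expected number of sets of $m$ vertices spanning at least $am$ edges is at most

$$\left[\frac{eN}{m}\Big(\frac{ekm}{2aN}\Big)^{a}\right]^m .$$

For $a=1+\eta$, the bracket is $(m/N)^\eta$ times a constant depending on $k$ and $\eta$.

For $a=\kappa k/4\ge2$ and $m\le\kappa N/(2e)$, the bracket is at most $4e^3m/(\kappa^2N)$.

In each case, choose $\epsilon$ or $\delta$ so that the bracket is at most $1/2$ throughout the stated range of $m$. For each fixed $m$ the bracket tends to zero. The sum over $m$ then tends to zero by dominated convergence. ∎
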